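\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title[Dykstra linear convergence: a short proof]{A short proof of linear
convergence of the distributed Dykstra's algorithm for sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68W15, 90C25, 65K05}
\keywords{Distributed optimization, Dykstra's algorithm, linear convergence,
error bound}

\begin{abstract}
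We give a short proof of Pang's theorem that the distributed Dykstra's
algorithm for convex sets converges linearly. The proof needs fewer
assumptions and gives an explicit contraction in every sweep.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that each vertex $i$ of a finite undirected graph $G=(V,E)$ holds a
closed convex set $C_i\subset\R^m$ and a point $\bar x_i\in\R^m$. By
exchanging data with their neighbors only, the vertices are to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\ \sum_{i\in V}
\Big[\delta_{C_i}(x)+\tfrac12\|x-\bar x_i\|^2\Big],
\end{equation}
where $\delta_C$ is the indicator function of $C$. The solution $x^*$ is the
point of $\cap_{i\in V}C_i$ nearest to the mean of the $\bar x_i$.

\subsection{A review of the distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk83,BD86} projects onto an intersection using only
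projections onto the individual sets. It amounts to block coordinate
minimization of a dual function \cite{Han88,GM89}. Pang \cite{Pan19} obtained a
decentralized and asynchronous version by giving each vertex its own copy of
$x$, and treating agreement along each edge as one more constraint. We recall
this version in Section \ref{sec:prelim}.

\subsection{Linear convergence of Dykstra's algorithm}

Linear rates for halfspaces and polyhedra are proved in
\cite{IDP90,DH94,Pan17}. Our subject is \cite[Theorem 3.1]{Pan18}, which gives a
linear rate for the distributed algorithm when the sets need not be polyhedral.
Its proof, the only one we know of, tunes three small parameters and treats
seven cases, the hardest of them through polyhedral outer approximations of the
sets.

Later work concerns the algorithm without a graph. The closest is that of Wang
and Pong \cite{WP24}, who obtain rates for a cyclic method from a
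Kurdyka--{\L}ojasiewicz inequality for the dual function. They assume cone
reducible sets, a relative interior condition and a genericity condition.
Necoara and Fercoq \cite{NF19} study randomized methods through quadratic growth
of the dual function, and Park \cite{Par26} characterizes the sharp contraction
factor of the cyclic method. The general route to such rates
\cite{LT93,ZS17,DL18} is to prove an error bound near the solution set, to show
that the iterates reach the region where it holds, and to bound a residual by
the length of a step. For the distributed algorithm the last part meets an
obstacle: a block may have many minimizers, so the decrease of the dual function
need not control the dual step.

\subsection{Contributions of this paper}

We prove Pang's theorem by one direct estimate, valid in every sweep. It rests
on the following observation. During a sweep, the primal variable of each vertex
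traces a polygonal path, and the paths of adjacent vertices meet. So all the
primal iterates lie within distance $L$ of one point, where $L$ is the total
length of the paths. Comparing the multipliers with the nearest optimal ones
then bounds the new dual value by a multiple of $L^2$, and $L^2$ is at most a
multiple of the decrease of the dual value.

No case analysis, choice of small parameters, estimate of the edge multipliers or
prior convergence theorem is needed, and only textbook convex analysis is
quoted. Several hypotheses of \cite{Pan18} turn out to be unnecessary (Remark
\ref{rem:compare}). Section \ref{sec:lift}, which is not needed for Pang's
theorem, removes one more hypothesis for the usual choices of blocks.

Some ingredients are borrowed. Bounding the value after a sweep by the decrease
during the sweep is the strategy of Luo and Tseng \cite{LT93}. Proposition
\ref{prop:step} is standard for this algorithm \cite{GM89,Pan19}. The mean of the
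primal variables is used in \cite{Pan18}, and our Step 2 is a shortened form of
the first step of Case 3a-2 there. Such a combination of calmness and linear
regularity also underlies \cite{ZS17,DL18,WP24}.

\subsection{Notation}

Let $X=[\R^m]^{|V|}$. Elements of $X$ and families of them are set in bold, and
the components of $\bx\in X$ are written $x_i\in\R^m$. Norms are Euclidean. We
write $d(\cdot,C)$ for the distance to $C$ and $N_C(y)$ for the normal cone of
$C$ at $y$; writing $z\in N_C(y)$ implies $y\in C$. The conjugate of $f$ is
$f^*$, so $\delta_C^*(z)=\sup_{y\in C}\langle z,y\rangle$.

\section{Preliminaries}\label{sec:prelim}

This section sets out the assumptions, the dual function and the algorithm. Let
$\bar x$ be the mean of the $\bar x_i$. The set of optimal multipliers is
$M:=M_1\cap M_2$, where
\[
M_1:=\prod_{i\in V}N_{C_i}(x^*)\quad\text{and}\quad
M_2:=\Big\{\bp\in X:\sum_{i\in V}p_i=|V|\bar x\Big\}.
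\]
We keep the names that the constants have in \cite{Pan18}.

\begin{assumption}\label{assu:sets}
There are a ball $U=\{y:\|y\|\le\rho\}$ with $\rho>0$ and positive constants
$\kappa_3$, $\kappa_4$ and $M_{\max}$ for which the following hold.
\begin{enumerate}
\item\label{it:zero} (Normalization) $x^*=0$, and $\bar x_i=\bar x$ for all
$i\in V$.
\item\label{it:conn} (Connectedness) $G$ is connected.
\item\label{it:reg} (Linear regularity) $M\ne\emptyset$, and
$d(\bq,M)\le\kappa_4\,d(\bq,M_2)$ for all $\bq\in M_1$.
\item\label{it:normals} (Variation of normals) For every $i\in V$, $y\in U$ and
nonzero $z\in N_{C_i}(y)$, some unit vector $u\in N_{C_i}(0)$ satisfies
$\big\|\frac{z}{\|z\|}-u\big\|\le\kappa_3\|y\|$.
\item\label{it:bdd} (Bounded multipliers) Let $\bz$ be an admissible dual
variable, with $x_i$ and $z_i$ as defined below. If for every $i\in V$ we have
$x_i\in U$ and $z_i\in N_{C_i}(y_i)$ for some $y_i\in U$, then
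$\max_{i\in V}\|z_i\|\le M_{\max}$.
\end{enumerate}
\end{assumption}

We enlarge $\kappa_3$ if necessary so that $\kappa_3\ge1/\rho$. Then
\begin{equation}\label{eq:calm}
d\big(z,N_{C_i}(0)\big)\le\kappa_3\|z\|\|y\|
\quad\text{for all }y\in C_i\text{ and }z\in N_{C_i}(y).
\end{equation}
To see this, compare $z$ with $\|z\|u$ if $y\in U$ and $z\neq0$, and with $0$
otherwise.

For $i\in V$, define $\bff_i(\bx):=\delta_{C_i}(x_i)$. For $e=(i,j)\in E$, define
$\bff_e:=\delta_{H_e}$, where $H_e:=\{\bx\in X:x_i=x_j\}$. Let
$\bar{\bx}:=(\bar x,\dots,\bar x)$. A dual variable is a family
$\bz=\{\bz_\alpha\}_{\alpha\in V\cup E}$ in $X$. Its primal point and its dual
value are
\[
\bx:=\bar{\bx}-\sum_{\alpha\in V\cup E}\bz_\alpha\quad\text{and}\quad
F(\bz):=\tfrac12\|\bx\|^2+\sum_{\alpha\in V\cup E}\bff_\alpha^*(\bz_\alpha).
\]
Call $\bz$ \emph{admissible} if each $\bz_i$, $i\in V$, vanishes outside its
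$i$-th component, which we denote by $z_i$, and each $\bz_e$, $e\in E$, lies in
$H_e^\perp$. For $e=(i,j)$, the latter means that the $i$-th and $j$-th
components of $\bz_e$ sum to zero and the others vanish. For admissible $\bz$,
put $\bz_V:=(z_i)_{i\in V}\in X$. The edge terms cancel in the mean of the $x_i$,
which is therefore
\begin{equation}\label{eq:mean}
a:=\frac1{|V|}\sum_{i\in V}x_i=\bar x-\frac1{|V|}\sum_{i\in V}z_i.
\end{equation}
Moreover $\bff_e^*(\bz_e)=0$ and $\bff_i^*(\bz_i)=\delta_{C_i}^*(z_i)$, so
\begin{equation}\label{eq:F}
F(\bz)=\underbrace{\sum_{i\in V}\delta_{C_i}^*(z_i)
+\frac{|V|}2\|a\|^2}_{=:\Phi(\bz_V)}+\frac12\sum_{i\in V}\|x_i-a\|^2.
\end{equation}
By \eqref{eq:mean}, $\Phi$ is indeed a function of $\bz_V$ alone. Since
$0\in C_i$, the function $\delta_{C_i}^*$ is nonnegative and vanishes exactly on
$N_{C_i}(0)$. Hence
\begin{equation}\label{eq:gap}
F(\bz)\ge\tfrac12\|\bx\|^2\quad\text{and}\quad\{\bp\in X:\Phi(\bp)\le0\}=M.
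\end{equation}

\begin{alg}\label{alg:dyk}
(Distributed Dykstra's algorithm) Fix an integer $\bar w\ge1$ and an admissible
$\bz^{1,0}$. For $n=1,2,\dots$, carry out the following sweep.
\begin{enumerate}
\item For $w=1,\dots,\bar w$, pick a nonempty block $S_{n,w}\subset V\cup E$. Let
$\bz^{n,w}$ be any minimizer of
\[
\frac12\Big\|\bar{\bx}-\sum_{\alpha\in V\cup E}\bz_\alpha\Big\|^2
+\sum_{\alpha\in S_{n,w}}\bff_\alpha^*(\bz_\alpha)
\]
subject to $\bz_\alpha=\bz_\alpha^{n,w-1}$ for all $\alpha\notin S_{n,w}$.
\item Put $\bz^{n+1,0}:=\bz^{n,\bar w}$.
\end{enumerate}
\end{alg}

As in \cite{Pan18}, it is understood that the minima are attained. We write
$\bx^{n,w}$ for the primal point of $\bz^{n,w}$, and $F_n:=F(\bz^{n,0})$.

\begin{assumption}\label{assu:alg}
(Full sweeps) $\bigcup_{w=1}^{\bar w}S_{n,w}=V\cup E$ for every $n\ge1$.
\end{assumption}

\begin{rem}\label{rem:compare}
(On the assumptions) All our hypotheses are among those of
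\cite[Theorem 3.1]{Pan18}. In \cite[Assumption 2.2]{Pan18}, the normalization is
items (1) and (2), connectedness is (5), linear regularity is (3) and (8), the
variation of normals is (7), and the bound $M_{\max}$ is part of (4). For $U$,
take a ball inside the two neighborhoods named there. Assumption \ref{assu:alg}
is \cite[Assumption 2.5(1)]{Pan18}. We do not use the lower bound $M_{\min}$ on
the multipliers, the regularity of the supporting hyperplanes, or semismoothness.
Nor do we use $S_{n,1}=V$, which \cite{Pan18} first assumes and then removes in a
separate section.
\end{rem}

\begin{prop}\label{prop:step}
(One step) For all $n\ge1$ and $w\in\{1,\dots,\bar w\}$, the iterate $\bz^{n,w}$
is admissible, and
\begin{enumerate}
\item $z_i^{n,w}\in N_{C_i}(x_i^{n,w})$ for each vertex $i\in S_{n,w}$;
\item $x_i^{n,w}=x_j^{n,w}$ for each edge $(i,j)\in S_{n,w}$;
\item $F(\bz^{n,w-1})\ge F(\bz^{n,w})+\frac12\|\bx^{n,w}-\bx^{n,w-1}\|^2$.
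\end{enumerate}
\end{prop}

\begin{proof}
We omit $n$. For $\alpha\in S_w$, optimality in $\bz_\alpha$ reads
$\bx^w\in\partial\bff_\alpha^*(\bz_\alpha^w)$. Since $\bff_\alpha$ is closed,
proper and convex, this is equivalent to
$\bz_\alpha^w\in\partial\bff_\alpha(\bx^w)$ \cite[Theorem 23.5]{Roc70}, which
gives (1), (2) and, by induction, admissibility. Summing the subgradient
inequalities of the $\bff_\alpha^*$ over $S_w$ gives
\[
\sum_{\alpha\in S_w}\bff_\alpha^*(\bz_\alpha^{w-1})\ge
\sum_{\alpha\in S_w}\bff_\alpha^*(\bz_\alpha^{w})
+\langle\bx^w,\bx^w-\bx^{w-1}\rangle.
\]
Adding $\frac12\|\bx^{w-1}\|^2$ and the terms with $\alpha\notin S_w$ to both
sides gives (3).
\end{proof}

In particular, $\{F_n\}$ is nonincreasing. The value $F_1$ may be infinite, but
$F_2<\infty$ by (1), since the first sweep updates every vertex.

\section{Main result}\label{sec:main}

By Remark \ref{rem:compare}, the following theorem contains
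\cite[Theorem 3.1]{Pan18}, together with its extension in
\cite[Section 4]{Pan18}. For $R\ge0$, let
\[
c(R):=\bar w\,|V|^2(1+\kappa_4)^2(1+\kappa_3R)^2.
\]

\begin{thm}\label{thm:main}
(Linear convergence) Run Algorithm \ref{alg:dyk} under Assumptions
\ref{assu:sets} and \ref{assu:alg}. Then there is an $r\in(0,1)$ such that
\begin{equation}\label{eq:rate}
F_{n+1}\le rF_n\quad\text{for all }n\ge1.
\end{equation}
Consequently, $F_{n+1}\le rF_{n-1}$ and $\|x_i^{n,0}-x^*\|^2\le2r^{n-2}F_2$ for
all $n\ge2$ and $i\in V$. For all large $n$, the inequality in \eqref{eq:rate}
holds with the factor $c(M_{\max})/(1+c(M_{\max}))$, whatever the starting point.
\end{thm}

\begin{proof}
Fix a sweep $n$. We may assume $F_n<\infty$, as otherwise $F_{n+1}\le rF_n$ is
trivial. Let $\bz:=\bz^{n+1,0}$ be the iterate at the end of the sweep, let
$z_i$, $x_i$ and $a$ be the associated vectors, and let $R:=\max_i\|z_i\|$. Let
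$y_i:=x_i^{n,w}$, where $w$ is the last step with $i\in S_{n,w}$. The $i$-th
multiplier does not change after that step, so Proposition \ref{prop:step}(1)
gives
\begin{equation}\label{eq:normal}
z_i\in N_{C_i}(y_i),\quad\text{and hence}\quad
\delta_{C_i}^*(z_i)=\langle z_i,y_i\rangle.
\end{equation}

\textbf{Step 1: The primal iterates of the sweep are close to $a$.}
Let $\Gamma_i$ be the polygonal path through $x_i^{n,0},\dots,x_i^{n,\bar w}$, and
let $L$ be the sum of the lengths of the $\Gamma_i$. There are $\bar w|V|$
segments in all, so the Cauchy--Schwarz inequality and Proposition
\ref{prop:step}(3) give
\begin{equation}\label{eq:length}
L^2\le\bar w|V|\sum_{w=1}^{\bar w}\|\bx^{n,w}-\bx^{n,w-1}\|^2
\le2\bar w|V|\,(F_n-F_{n+1}).
\end{equation}
Every edge is updated during the sweep, so the paths of adjacent vertices meet by
Proposition \ref{prop:step}(2). Following a simple path from $i$ to $j$ in $G$, we
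can thus travel from any point of $\Gamma_i$ to any point of $\Gamma_j$ using at
most one piece of each $\Gamma_k$. So $\cup_k\Gamma_k$ has diameter at most $L$.
It contains all the $x_i$ and $y_i$, and $a$ is the mean of the $x_i$. Therefore
\begin{equation}\label{eq:close}
\|x_i-a\|\le L\quad\text{and}\quad\|y_i-a\|\le L\quad\text{for all }i\in V.
\end{equation}

\textbf{Step 2: The multipliers are close to $M$.}
By \eqref{eq:calm}, \eqref{eq:normal} and \eqref{eq:close}, we have
$d(\bz_V,M_1)\le\sqrt{|V|}\,\kappa_3R(\|a\|+L)$. By \eqref{eq:mean}, the vector
$(z_i+a)_{i\in V}$ lies in $M_2$, so $d(\bz_V,M_2)\le\sqrt{|V|}\,\|a\|$. Let $\bq$
and $\bp$ be the projections of $\bz_V$ onto $M_1$ and $M$ respectively. By
Assumption \ref{assu:sets}\eqref{it:reg},
\begin{equation}\label{eq:dist}
\begin{split}
\|\bz_V-\bp\|&\le\|\bz_V-\bq\|+\kappa_4\,d(\bq,M_2)\\
&\le(1+\kappa_4)\,d(\bz_V,M_1)+\kappa_4\,d(\bz_V,M_2)
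\le\sqrt{|V|}\,K(\|a\|+L),
\end{split}
\end{equation}
where $K:=(1+\kappa_4)\kappa_3R+\kappa_4$.

\textbf{Step 3: Bounding $F_{n+1}$.}
We have $\langle p_i,y_i\rangle\le0$, because $p_i\in N_{C_i}(0)$ and
$y_i\in C_i$. Also, $\sum_i(z_i-p_i)=-|V|a$ by \eqref{eq:mean}. Hence
\begin{align*}
\sum_{i\in V}\delta_{C_i}^*(z_i)
\overset{\eqref{eq:normal}}{\le}\sum_{i\in V}\langle z_i-p_i,y_i\rangle
&=\sum_{i\in V}\langle z_i-p_i,y_i-a\rangle-|V|\|a\|^2\\
&\le|V|KL(\|a\|+L)-|V|\|a\|^2,
\end{align*}
by the Cauchy--Schwarz inequality, \eqref{eq:close} and \eqref{eq:dist}. Insert
this and \eqref{eq:close} into \eqref{eq:F}, and use
$KL\|a\|-\frac12\|a\|^2\le\frac12K^2L^2$, to get
\[
F_{n+1}\le|V|\Big(KL\|a\|-\tfrac12\|a\|^2+KL^2+\tfrac12L^2\Big)
\le\frac{|V|}2(K+1)^2L^2.
\]
Since $K+1=(1+\kappa_4)(1+\kappa_3R)$, it follows from \eqref{eq:length} that
\begin{equation}\label{eq:key}
F_{n+1}\le c(R)\,(F_n-F_{n+1}),\quad\text{that is,}\quad
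F_{n+1}\le\frac{c(R)}{1+c(R)}\,F_n.
\end{equation}

\textbf{Step 4: $R$ is bounded independently of $n$.}
Since $G$ is connected, $\cap_eH_e$ is the diagonal of $X$. So
$\sum_eH_e^\perp=(\cap_eH_e)^\perp$ consists of all vectors whose components sum
to zero, and it contains $\bar{\bx}-\bp$ for every $\bp\in M$. Thus every
$\bp\in M$ is the vertex part of an admissible dual variable with primal point
$0$. Assumption \ref{assu:sets}\eqref{it:bdd} now shows that $M$ is bounded.

If a closed proper convex function on a Euclidean space has one nonempty bounded
sublevel set, then all its sublevel sets are bounded
\cite[Corollary 8.7.1]{Roc70}. By \eqref{eq:gap}, this applies to $\Phi$. As
$\Phi(\bz_V)\le F_{n+1}\le F_2<\infty$, we get $R\le\bar R$ for some $\bar R$
that does not depend on $n$.

So \eqref{eq:key} gives \eqref{eq:rate} with $r=c(\bar R)/(1+c(\bar R))$. The two
consequences follow from $F_n\le F_{n-1}$ and \eqref{eq:gap}. Finally, once
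$F_n\le\rho^2/2$, all the $x_i^{n,w}$ lie in $U$ by \eqref{eq:gap} and Proposition
\ref{prop:step}(3). Then $R\le M_{\max}$ by \eqref{eq:normal} and Assumption
\ref{assu:sets}\eqref{it:bdd}, and \eqref{eq:key} gives the last claim.
\end{proof}

\section{Lifting the bound on the multipliers}\label{sec:lift}

Assumption \ref{assu:sets}\eqref{it:bdd} is all that we have kept of the
intersection property of \cite{Pan18}, and it was used only in Step 4. It can be
dropped when no block mixes vertices with edges, for example when each step is
one projection or one averaging. The proof adapts the finite length argument
familiar from {\L}ojasiewicz inequalities (see, e.g., \cite[Lemma 3.2]{Par26}) to
a constant that grows with the iterate.

\begin{prop}\label{prop:lift}
(Unmixed blocks) Let Assumption
\ref{assu:sets}\eqref{it:zero}--\eqref{it:normals} and Assumption \ref{assu:alg}
hold, and let each $S_{n,w}$ be contained in $V$ or in $E$. Then \eqref{eq:rate}
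holds for some $r\in(0,1)$.
\end{prop}

\begin{proof}
For $n\ge2$, let $R_n:=\max_i\|z_i^{n,0}\|$, $s_n:=1+\kappa_3R_n$ and
$\Delta_n:=F_n-F_{n+1}$. Steps 1 to 3 still give \eqref{eq:key} with $R=R_{n+1}$,
so it suffices to show that $\{s_n\}$ is bounded.

A step with $S_{n,w}\subset V$ preserves every $x_i+z_i$, and a step with
$S_{n,w}\subset E$ preserves every $z_i$. In either case $z_i$ moves no farther
than $x_i$ does, so
\[
s_{n+1}-s_n\le\kappa_3L
\overset{\eqref{eq:length}}{\le}\kappa_3\sqrt{2\bar w|V|\Delta_n}.
\]
Let $c:=c(R_{n+1})\ge1$. By \eqref{eq:key}, we have $F_{n+1}\le c\Delta_n$ and
$F_n\le2c\Delta_n$, so $\sqrt{F_n}+\sqrt{F_{n+1}}\le3\sqrt{c\Delta_n}$.
Multiplying by $\sqrt{F_n}-\sqrt{F_{n+1}}$ and dividing by $\sqrt{\Delta_n}$ gives
\[
\sqrt{\Delta_n}\le3\sqrt c\,\big(\sqrt{F_n}-\sqrt{F_{n+1}}\big),
\]
which also holds if $\Delta_n=0$. Now $\sqrt c$ is a fixed multiple of $s_{n+1}$.
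Hence there is a constant $\gamma$, independent of $n$, such that
\[
s_{n+1}-s_n\le\epsilon_ns_{n+1},\quad\text{where }
\epsilon_n:=\gamma\big(\sqrt{F_n}-\sqrt{F_{n+1}}\big)\ge0.
\]
We have $\sum_{n\ge2}\epsilon_n\le\gamma\sqrt{F_2}<\infty$. For all large $n$,
therefore, $\epsilon_n\le\frac12$ and
$s_{n+1}\le s_n/(1-\epsilon_n)\le\exp(2\epsilon_n)s_n$. So $\{s_n\}$ is bounded.
\end{proof}

\end{document}
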